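# Which half matrix for the generalized trimmed mean? Time-invariant choices for AR(1) errors with normal scale mixture innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized least squares gives the same estimate whichever square root (half matrix) of the inverse covariance matrix is used to transform the data. The generalized trimmed mean does not. We compare all half matrices that act, away from the ends of the sample, as a time-invariant filter with geometrically decaying coefficients. The setting is regression with AR(1) errors, bounded designs, symmetric trimming, and normal scale mixture innovations with a finite moment of some positive order. For non-normal innovations, the Cochrane–Orcutt filter is, up to sign and shift, the unique minimizer of the worst relative asymptotic variance over designs. The proof rests on a Stam-type inequality: the asymptotic variance of the trimmed mean is superadditive over independent normal scale mixtures. Under a small proportion of normal contamination, no other filter keeps the asymptotic variance bounded as the contaminating scale grows. For light trimming and certain contaminated normal laws, however, another filter is strictly better for polynomial trends.

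## 1. Introduction

Consider the linear regression with stationary AR(1) errors

$$y_t=x_t'\beta+\varepsilon_t,\qquad \varepsilon_t=\rho\varepsilon_{t-1}+e_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $|\rho|<1$, the innovations $e_t$ are i.i.d. copies of a variable $e$, and the rows $x_t'$ of the $n\times p$ design matrix $X$ begin with a 1. Let $\Omega$ have entries $\rho^{|t-j|}/(1-\rho^2)$, and call an $n\times n$ matrix $W$ a *half matrix* if $W'W=\Omega^{-1}$. The generalized least-squares estimator (GLSE) regresses $Wy$ on $WX$ and does not depend on the choice of $W$.

Following the generalized M-estimators of Koenker and Portnoy (1990), Lai et al. (2004) replaced least squares in the transformed model by the trimmed least squares of Koenker and Bassett (1978) and Ruppert and Carroll (1980). They called the result the generalized trimmed mean (GTM), or the pseudo-generalized trimmed mean (PGTM) when $\rho$ is estimated. They worked with one half matrix, that of Cochrane and Orcutt (1949) (C–O). For symmetric $e$ and trimming proportion $\alpha$ in each tail, the asymptotic covariance matrix is

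$$\sigma_\alpha^2(e)\,Q^{-1},\qquad Q=\lim n^{-1}X'\Omega^{-1}X,\tag{1.2}$$

where $\sigma_\alpha^2(e)$ is the asymptotic variance of the location trimmed mean.

Trimming is not invariant under rotations, so each half matrix defines its own GTM. One could use the symmetric root $\Omega^{-1/2}$, or run the C–O transformation backward in time. Which half matrix is best? The others produce errors that are uncorrelated but dependent. The marginal law and the trimming points change, and the Winsorized errors can have autocorrelations that lower the variance.

We answer the question for time-invariant half matrices and normal scale mixture innovations, a class containing the contaminated normal, Student, Laplace, logistic and symmetric stable laws. For non-normal innovations the C–O filter is the unique minimax choice over designs, at every $\alpha$. It is also the only choice that is robust to normal contamination. It is not always best for a given design, so the analogue of Aitken's theorem fails.

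The closest work we know concerns other comparisons. Gastwirth and Rubin (1975) studied robust location estimators on dependent data, and Lee and Martin (1986) compared M-estimators computed with and without whitening. Breidt et al. (2001) estimated the parameters of all-pass filters, the filters by which our half matrices differ. Linden (2026) notes that the whitening of the first few observations in quantile regression is not unique, but that choice has no first-order effect.

Our main tool is the inequality

$$\sigma_\alpha^2(Y_1+Y_2)\ge\sigma_\alpha^2(Y_1)+\sigma_\alpha^2(Y_2)\tag{1.3}$$

for independent normal scale mixtures, which appears to be new. Such inequalities are known for optimal estimators: see Stam (1959), Artstein et al. (2004) and Madiman and Barron (2007) for the inverse Fisher information, and Kagan et al. (2013) for Pitman estimators. Those proofs use an optimality that the trimmed mean lacks. For normal scale mixtures, Eskenazis et al. (2018) and Eskenazis and Gavalakis (2023) compare moments and entropies of weighted sums through convexity in the mixing variance. That argument handles Winsorization at a fixed point, whereas (1.3) involves three different quantiles. The idea that a superadditive scale functional singles out the unmixed filter is due to Donoho (1981) and Huber (1985).

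Section 2 describes the half matrices and their estimators. Section 3 states the results. The assumptions and proofs are in the Appendix.

## 2. Half matrices and their trimmed means

Throughout, $0<\alpha<1/2$, $i=\sqrt{-1}$ and $d_t=\min(t,n+1-t)$. The constants $K<\infty$ and $\theta\in(0,1)$ do not depend on $n$ and may change from line to line.

**Definition 2.1.** A sequence of real $n\times n$ matrices $W$ is *time-invariant*, with coefficients $(w_k)_{k\in\mathbb Z}$, if

$$|w_k|\le K\theta^{|k|},\qquad |W_{tj}-w_{t-j}|\le K\theta^{d_t+d_j}.$$

The C–O matrix $W_0$ is given by $(W_0y)_1=(1-\rho^2)^{1/2}y_1$ and $(W_0y)_t=y_t-\rho y_{t-1}$ for $t\ge2$. It is time-invariant. So is the *reversed matrix*, obtained by reversing the order of the rows and columns of $W_0$, which forms $y_t-\rho y_{t+1}$.

For a time-invariant half matrix, define

$$w(\omega)=\sum_kw_k\mathrm e^{ik\omega},\qquad A(\omega)=\frac{w(\omega)}{1-\rho\mathrm e^{i\omega}}=\sum_ka_k\mathrm e^{ik\omega}.$$

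The $a_k$ decay geometrically. Apart from end effects, the transformed errors are

$$u_t=\sum_kw_k\varepsilon_{t-k}=\sum_ka_ke_{t-k}.\tag{2.1}$$

We say that $W$ is of *C–O type* if only one $a_k$ is nonzero. By the next lemma, its filter is then that of $W_0$ up to a sign and a time shift.

**Lemma 2.2.**

(i) *A time-invariant half matrix has $|A(\omega)|\equiv1$, and hence $\sum a_k^2=1$. If it is not of C–O type, infinitely many $a_k$ are nonzero.*

(ii) *For each $\rho$, every real, geometrically decaying sequence $(a_k)$ with $|A(\omega)|\equiv1$ comes from a time-invariant half matrix.*

(iii) *The symmetric root $\Omega^{-1/2}$ is time-invariant, with $A(\omega)=(1-\rho\mathrm e^{-i\omega})^{1/2}(1-\rho\mathrm e^{i\omega})^{-1/2}$.*

The reversed matrix has $a_{-1}=-\rho$, $a_k=(1-\rho^2)\rho^k$ for $k\ge0$, and $a_k=0$ otherwise. When $\rho\ne0$, neither it nor the symmetric root is of C–O type.

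**Definition 2.3.** Let $\tilde y=Wy$ and $Z=WX$, with rows $z_t'$. For $0<s<1$, let the regression quantile $\hat\beta(s)$ minimize $\sum_t(\tilde y_t-z_t'b)\{s-I(\tilde y_t<z_t'b)\}$ over $b$. The GTM based on $W$ is

$$L_W=(Z'\Pi Z)^{-1}Z'\Pi\tilde y,\qquad \Pi=\operatorname{diag}\{I(z_t'\hat\beta(\alpha)\le\tilde y_t\le z_t'\hat\beta(1-\alpha))\}.$$

Given half matrices $W(r)$ for parameter values $r$ near $\rho$, the PGTM is the same statistic computed with $W(\hat\rho)$.

A *normal scale mixture* is a variable distributed as $Y=V^{1/2}N$, where $N$ is standard normal and $V\in(0,\infty)$ is independent of $N$. For such a variable,

$$\sigma_\alpha^2(Y)=\frac{E\min(Y^2,c_Y^2)}{(1-2\alpha)^2},\qquad\text{where } P(|Y|>c_Y)=2\alpha.\tag{2.2}$$

## 3. Asymptotic theory and the choice of half matrix

Assumptions (a1)–(a3) of the Appendix hold throughout. They require a bounded design with limiting autocovariances, and normal scale mixture innovations with a finite moment of some positive order.

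Let $c$ be the $(1-\alpha)$-quantile of $u_0$, and put $\psi_c(x)=\max\{-c,\min(x,c)\}$. Define

$$\Gamma_h=E\,\psi_c(u_0)\psi_c(u_h),\qquad \nu_W(\omega)=(1-2\alpha)^{-2}\sum_h\Gamma_h\mathrm e^{ih\omega}.\tag{3.1}$$

The function $\nu_W$ is even and continuous. Let $\mu$ be the spectral measure of the transformed design, defined in (a2). It has total mass $Q$ and does not depend on $W$.

**Theorem 3.1.** *For every time-invariant half matrix,*

$$n^{1/2}(L_W-\beta)=\frac1{1-2\alpha}\,Q^{-1}n^{-1/2}\sum_{t=1}^nz_t\psi_c(u_t)+o_p(1).$$

*This vector is asymptotically normal with mean zero and covariance matrix*

$$\Sigma_W=Q^{-1}\Big(\int\nu_W\,d\mu\Big)Q^{-1}.$$

*Under the additional assumption (a4), the PGTM has the same representation, with $W=W(\rho)$.*

If $W$ is of C–O type, or if $e$ is normal, the $u_t$ are i.i.d. copies of $e$. Then $\nu_W\equiv\sigma_\alpha^2(e)$ and we recover (1.2). In general, the average of $\nu_W$ over frequencies is $\sigma_\alpha^2(u_0)$. The next theorem, which needs no moment assumption, compares this average with $\sigma_\alpha^2(e)$.

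**Theorem 3.2.** *Let $Y_1,Y_2,\dots$ be a finite or infinite sequence of at least two independent normal scale mixtures whose sum converges almost surely. Then, for every $\alpha\in(0,1/2)$,*

$$\sigma_\alpha^2\Big(\sum_kY_k\Big)\ge\sum_k\sigma_\alpha^2(Y_k),\tag{3.2}$$

*with equality if and only if every $Y_k$ is normal. For $m$ summands and $1\le l<m$,*

$$\sigma_\alpha^2\Big(\sum_{k=1}^mY_k\Big)\ge\binom{m-1}{l-1}^{-1}\sum_{|\mathcal S|=l}\sigma_\alpha^2\Big(\sum_{k\in\mathcal S}Y_k\Big),\tag{3.3}$$

*where $\mathcal S$ runs over subsets of $\{1,\dots,m\}$. In particular, for i.i.d. summands, $\sigma_\alpha^2(m^{-1/2}\sum_{k\le m}Y_k)$ is nondecreasing in $m$.*

Symmetry and unimodality alone do not give (3.2). For two uniform variables on $(-1,1)$ and $\alpha=1/4$, the left side is about $0.90$ and the right side is $4/3$.

A half matrix is chosen from $\Omega$, without reference to $X$. We therefore judge it by its worst case,

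$$R(W)=\sup_X\ \sup_{b\ne0}\ \frac{b'\Sigma_Wb}{b'Q^{-1}b},$$

where $X$ ranges over the designs, of any fixed dimension, that satisfy (a1) and (a2).

**Theorem 3.3.** *For every time-invariant half matrix and every $\alpha\in(0,1/2)$,*

$$R(W)=\max_\omega\nu_W(\omega)\ge\sigma_\alpha^2(u_0)\ge\sigma_\alpha^2(e)=R(W_0).$$

*If $e$ is not normal, then $R(W)=R(W_0)$ if and only if $W$ is of C–O type.*

The loss occurs for ordinary designs. Take an intercept and one centered regressor with autocorrelations $\rho^{|h|}$. The slope component of $\mu$ is then uniform, so replacing $W_0$ by $W$ multiplies the variance of the slope by exactly $\sigma_\alpha^2(u_0)/\sigma_\alpha^2(e)$. For Cauchy innovations this factor is $(\sum|a_k|)^2$. For the reversed matrix it is $(1+2|\rho|)^2$, which equals 4 at $\rho=1/2$.

The purpose of the GTM is to have a variance that is insensitive to heavy tails. The other half matrices lose this property for every design.

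**Theorem 3.4.** *Let $e$ have distribution $(1-\gamma)N(0,1)+\gamma N(0,\tau^2)$, with $0<\gamma<2\alpha$ fixed. Let $W$ be a time-invariant half matrix, and let $\tau\to\infty$.*

(i) *If $W$ is of C–O type, $\nu_W$ stays bounded.*

(ii) *Otherwise, $\tau^{-2}\nu_W$ converges uniformly to a continuous, strictly positive function. Hence there is a $k_0>0$ such that $\Sigma_W\ge k_0\tau^2Q^{-1}$ for all large $\tau$ and all designs.*

The constant $k_0$ may be small, but the order $\tau^2$ is that of the GLSE. When $\rho\ne0$, part (ii) applies to the symmetric root and to the reversed matrix.

One might now expect $\Sigma_W\ge\Sigma_{W_0}$ for every design. This is false. For a polynomial trend $x_t=(1,t/n,\dots,(t/n)^{p-1})'$, the measure $\mu$ is concentrated at 0, so $\Sigma_W=\nu_W(0)Q^{-1}$.

**Theorem 3.5.** *There is an $\alpha_0>0$ such that, for every $\alpha<\alpha_0$ and every $\rho$, some contaminated normal law and some time-invariant half matrix satisfy*

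$$\nu_W(0)<\sigma_\alpha^2(e).$$

*For each negative $\rho$ close enough to zero, and all sufficiently small $\alpha$ depending on $\rho$, the symmetric root is such a matrix.*

In the example, the filter spreads one outlier over several residuals with different signs. After Winsorization these partly cancel, so the total influence of the outlier decreases over a range of its sizes. We prove only that the gain is strict, and we do not know whether a gain is possible for heavy trimming.

## Appendix

The assumptions are as follows. Condition (a4) is used only for the PGTM.

**(a1)** The vectors $x_t$, which may depend on $n$, are nonrandom and uniformly bounded, with first element 1.

**(a2)** For each integer $h$, $n^{-1}\sum_tx_{t+h}x_t'\to\int\mathrm e^{ih\omega}dM(\omega)$, where $M$ is a nonnegative definite matrix measure on $(-\pi,\pi]$ with positive definite total mass. We put $d\mu=|1-\rho\mathrm e^{i\omega}|^2dM$.

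**(a3)** The variable $e$ is a normal scale mixture, and $E|e|^\delta<\infty$ for some $\delta\in(0,1]$.

**(a4)** $Ee^2<\infty$ and $n^{1/2}(\hat\rho-\rho)=O_p(1)$. On a fixed open interval around $\rho$, the half matrices $W(r)$ are twice continuously differentiable, and $\ddot W(r)$ has absolute row sums bounded uniformly in $n$ and $r$. Both $W(\rho)$ and $\dot W(\rho)$ are time-invariant.

The C–O and reversed matrices clearly meet the conditions on $W(r)$ in (a4). The next proof shows that the symmetric root does too.

**Proof of Lemma 2.2.** (i) For $v=(\mathrm e^{-it\omega})_{t\le n}$ we have $(Wv)_t=w(\omega)v_t+O(\theta^{d_t})$, so $n^{-1}v^*\Omega^{-1}v\to|w(\omega)|^2$. Applying this also to $W_0$ gives $|A|\equiv1$. Thus $\sum_ka_ka_{k+h}=I(h=0)$. If $(a_k)$ had finite support with extreme indices $k_1<k_2$, the choice $h=k_2-k_1$ would give $a_{k_1}a_{k_2}=0$, a contradiction.

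(ii) The real circulant matrix $C_{tj}=\sum_la_{t-j+ln}$ has eigenvalues of modulus one, so it is orthogonal. Hence $W=CW_0$ is a half matrix. Let $C_0$ be the circulant matrix of the C–O filter. The entries $\sum_lw_{t-j+ln}$ of $CC_0$ differ from $w_{t-j}$ by at most $K\theta^{n-|t-j|}$, and $n-|t-j|\ge d_t+d_j-1$. The matrix $W_0-C_0$ vanishes except at $(1,1)$ and $(1,n)$, and $|C_{t1}|\le K\theta^{d_t}$. So $W=CC_0+C(W_0-C_0)$ is time-invariant with the required coefficients.

(iii) Write $\Omega^{-1}=(1+\rho^2)(I-B)$. The matrix $B$ is symmetric and tridiagonal, is Toeplitz except at $(1,1)$ and $(n,n)$, and has absolute row sums at most $2|\rho|/(1+\rho^2)<1$. The series

$$\Omega^{-1/2}=(1+\rho^2)^{1/2}\sum_{m\ge0}\binom{1/2}{m}(-B)^m$$

and its first two derivatives in $\rho$ converge geometrically in the row-sum norm, uniformly in $n$ and locally uniformly in $\rho$. The entry $(B^m)_{tj}$ vanishes for $m<|t-j|$. It equals the corresponding entry for the doubly infinite Toeplitz matrix when $m<\max(d_t,d_j)$. Hence the root and its derivative are time-invariant, and $w(\omega)=|1-\rho\mathrm e^{i\omega}|$. ∎

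**Proof of Theorem 3.1.** Write $\psi=\psi_c$. Since $u_0$ is a normal scale mixture, its density $f$ is positive and continuous away from 0.

*Step 1: the leading term.* Let $u_t^{(m)}=\sum_{|k|\le m}a_ke_{t-k}$. By (a3), $E|u_t-u_t^{(m)}|^\delta\le K\theta^m$. Markov's inequality and the boundedness of $f$ near $\pm c$ give, with a new $\theta$,

$$\|\psi(u_t)-\psi(u_t^{(m)})\|_2+\|I(u_t\le s)-I(u_t^{(m)}\le s)\|_2\le K\theta^m,$$

uniformly for $s$ near $\pm c$. The sequence $u_t^{(m)}$ is $2m$-dependent. Therefore, uniformly for $s,s'$ near $\pm c$,

$$|\Gamma_h|+|\operatorname{Cov}\{I(u_0\le s),I(u_h\le s')\}|\le K\theta^{|h|}.\tag{A.1}$$

The $z_t$ are bounded. By (a2) and Lemma 2.2(i), $n^{-1}\sum_tz_{t+h}z_t'\to\int\mathrm e^{ih\omega}d\mu$. So the covariance matrix of the centered vector $n^{-1/2}\sum z_t\psi(u_t)$ tends to $(1-2\alpha)^2\int\nu_Wd\mu$.

By telescoping over the truncation level, replacing $u_t$ by $u_t^{(m)}$ changes this vector by at most $K\sum_{l\ge m}l^{1/2}\theta^l$ in $L^2$, uniformly in $n$. For fixed $m$, the truncated vector is a normalized sum of a bounded, centered, $2m$-dependent array with convergent covariance matrix, so it is asymptotically normal (Berk, 1973). Letting $m\to\infty$ gives the stated limit law for the leading term.

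*Step 2: end effects and estimation of $\rho$.* We treat both estimators together. For the PGTM put $\hat W=W(\hat\rho)$ and $\Delta=\hat\rho-\rho$, and work on the event that $\hat\rho$ lies in the interval of (a4). For the GTM put $\hat W=W$ and omit all terms containing $\Delta$. Let $\hat u=\hat W\varepsilon$, and let $\hat z_t'$ be the rows of $\hat WX$.

Definition 2.1 gives $E(\sum_t|(W\varepsilon)_t-u_t|)^\delta=O(1)$. The same holds for $\dot W$ and $\dot u_t=\sum_k\dot w_k\varepsilon_{t-k}$, where the $\dot w_k$ are the coefficients of $\dot W(\rho)$. The second-order Taylor remainder in $\hat u_t$ is at most $K\Delta^2\max_j|\varepsilon_j|=o_p(n^{-1/2})$. Hence

$$\hat u_t=u_t+\Delta\dot u_t+r_t,\qquad \sum|r_t|=o_p(n^{1/2}),\qquad \sum(\hat u_t-u_t)^2=O_p(1).\tag{A.2}$$

Also $\hat z_t=z_t+\Delta\dot z_t+O_p(n^{-1})$ uniformly in $t$, with $\dot z_t$ nonrandom and bounded.

*Step 3: a rate for the regression quantiles.* Put $\kappa=n^{-3/10}$ and $b_0=(c/w(0),0,\dots,0)'$, noting that $|w(0)|=1-\rho>0$. Then $\hat z_t'b_0=c+O(\theta^{d_t})+O_p(n^{-1/2})$ uniformly. So $\eta_t=\hat u_t-\hat z_t'b_0-(u_t-c)$ satisfies $\sum\eta_t^2=O_p(1)$.

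Let $\ell(x)=x\{1-\alpha-I(x<0)\}$. The vector $\{\hat\beta(1-\alpha)-\beta-b_0\}/\kappa$ minimizes the convex function

$$D_n(v)=\sum_t\{\ell(u_t-c+\eta_t-\kappa\hat z_t'v)-\ell(u_t-c+\eta_t)\}.$$

Fix $v$. Replacing $\hat z_t$ by $z_t$ changes $D_n(v)$ by $O_p(n^{1/5})$. The map $x\mapsto\ell(x-y)-\ell(x)$ is 1-Lipschitz, bounded by $|y|$, and constant on each side of $[-|y|,|y|]$. Deleting the $\eta_t$ therefore changes the sum by at most

$$\sum|\eta_t|I(|u_t-c|\le K\kappa)+K\kappa\,\#\{t:|\eta_t|>\kappa\}=O_p\{(n\kappa)^{1/2}+\kappa^{-1}\}=O_p(n^{7/20}).$$

Both changes are negligible against $n\kappa^2=n^{2/5}$. What remains is

$$\sum_t\int_0^{\kappa z_t'v}\{I(u_t\le c+s)-(1-\alpha)\}\,ds.$$

Its mean is $n\kappa^2\{f(c)v'Qv/2+o(1)\}$, and its variance is $O(n\kappa^2)$ by (A.1). Thus $D_n(v)/(n\kappa^2)\to f(c)v'Qv/2$ in probability.

For convex functions, pointwise convergence in probability is uniform on compact sets (Pollard, 1991). Hence the minimizer is $o_p(1)$. The lower quantile is treated in the same way. With $c_t^+=\hat z_t'\{\hat\beta(1-\alpha)-\beta\}$ and $c_t^-=\hat z_t'\{\hat\beta(\alpha)-\beta\}$, we obtain

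$$m_t:=|c_t^+-c|+|c_t^-+c|\le K\theta^{d_t}+o_p(\kappa)\quad\text{uniformly in }t.\tag{A.3}$$

*Step 4: the representation.* Almost surely, no regression quantile fits $p+2$ observations exactly. Indeed, such a fit would give $\varepsilon=Xb+W(r)^{-1}\xi$ for some $b$, some $r$, and some $\xi$ with $p+2$ zero entries. These vectors form finitely many $C^1$ images of open subsets of $\mathbb R^{n-1}$, while $\varepsilon$ has a density. (For the GTM take $W(r)\equiv W$.) The subgradient conditions for the two quantiles then give

$$\sum\hat z_t\{I(\hat u_t>c_t^+)-\alpha\}=O_p(1),\qquad \sum\hat z_t\{I(\hat u_t<c_t^-)-\alpha\}=O_p(1).$$

Write $\Pi_t=I(c_t^-\le\hat u_t\le c_t^+)$ and

$$\chi_t=\hat u_t\Pi_t+cI(\hat u_t>c_t^+)-cI(\hat u_t<c_t^-).$$

The estimation error is therefore $(\sum\hat z_t\hat z_t'\Pi_t)^{-1}\{\sum\hat z_t\chi_t+O_p(1)\}$.

Let $\mathcal N$ be the set of $t$ for which $m_t>\kappa$, or $|\hat u_t-u_t|>\kappa$, or $||u_t|-c|\le2\kappa$. By (A.2) and (A.3), $|\mathcal N|=O_p(n\kappa)$. Outside $\mathcal N$,

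$$\Pi_t=I(|u_t|<c),\qquad \chi_t=\psi(u_t)+(\hat u_t-u_t)I(|u_t|<c).\tag{A.4}$$

The first identity and (A.1) give $n^{-1}\sum\hat z_t\hat z_t'\Pi_t\to(1-2\alpha)Q$ in probability.

For every $t$ we have $|\chi_t-\psi(\hat u_t)|\le4m_t$, as one sees by separating the cases $m_t<c$ and $m_t\ge c$. So the two sides of the second identity in (A.4) differ by at most $4m_t+2|\hat u_t-u_t|$. Summed over $\mathcal N$, this is $O_p(1+\kappa|\mathcal N|+|\mathcal N|^{1/2})=O_p(n^{2/5})$. By (A.2),

$$\sum\hat z_t\chi_t=\sum z_t\psi(u_t)+\Delta\sum\{\dot z_t\psi(u_t)+z_t\dot u_tI(|u_t|<c)\}+o_p(n^{1/2}).$$

The sequences $\psi(u_t)$ and $\dot u_tI(|u_t|<c)$ are centered, because they are odd functions of the innovations. They are stationary square-integrable functions of an i.i.d. sequence, so their autocovariances tend to zero. The sum multiplying $\Delta$ is thus $o_p(n)$, and the representation follows. ∎

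**Proof of Theorem 3.2.** Let $\phi$ be the standard normal density. For $\zeta>0$ put $q(\zeta)=P(|N|>\zeta)$, and let

$$\lambda(\zeta)=\frac{q(\zeta)}{2\phi(\zeta)}=\int_0^\infty\mathrm e^{-\zeta x-x^2/2}dx$$

be Mills' ratio. It is bounded and decreasing. The product $\zeta\lambda(\zeta)=\int_0^\infty\mathrm e^{-x-x^2/(2\zeta^2)}dx$ is increasing and less than 1.

Define functions $T$ and $J$ on $(0,1)$ by

$$T(q(\zeta))=E\min(N^2,\zeta^2),\qquad J(q(\zeta))=\zeta\phi(\zeta).$$

Differentiation gives

$$T'(q(\zeta))=-2\zeta\lambda(\zeta),\qquad J'(q(\zeta))=(\zeta^2-1)/2.\tag{A.5}$$

Since $q$ is decreasing, $T$ is convex and $J$ is concave. For $Y=V^{1/2}N$ and $b=c_Y$, conditioning on $V$ gives

$$Eq(b/\sqrt V)=2\alpha,\qquad (1-2\alpha)^2\sigma_\alpha^2(Y)=E\{V\,T(q(b/\sqrt V))\}.\tag{A.6}$$

*Claim.* Let $U\in(0,\infty)$ be independent of $V$, put $S=V+U$, and define $c$ by $Eq(c/\sqrt S)=2\alpha$. Then

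$$E\{V\,T(q(c/\sqrt S))\}\ge E\{V\,T(q(b/\sqrt V))\},\tag{A.7}$$

and the inequality is strict if $V$ is not constant.

To prove this, consider the conditional trimming probabilities given $V=v$,

$$q_0(v)=q(b/\sqrt v),\qquad q_1(v)=Eq(c/\sqrt{v+U}).$$

We have $vq_0'(v)=J(q_0(v))$. Since $J$ is bounded, we may differentiate $q_1$ under the expectation. Using $U>0$ and then Jensen's inequality,

$$vq_1'(v)=E\Big\{\frac v{v+U}\,J\big(q(c/\sqrt{v+U})\big)\Big\}<EJ\big(q(c/\sqrt{v+U})\big)\le J(q_1(v)).$$

So $q_0-q_1$ has a strictly positive derivative at each of its zeros, and therefore has at most one zero. It has one, say $v_0$, because $Eq_0(V)=Eq_1(V)$. It follows that $q_0(v)-q_1(v)$ has the sign of $v-v_0$.

By (A.5), the function

$$G(v)=-vT'(q_0(v))=2b\sqrt v\,\lambda(b/\sqrt v)$$

is strictly increasing. Convexity of $T$ gives

$$V\,T(q(c/\sqrt S))-V\,T(q_0(V))\ge G(V)\{q_0(V)-q(c/\sqrt S)\}.$$

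All terms here are bounded. Those on the left are at most $c^2$ and $b^2$. On the right, $G(V)\le K\sqrt V$ and the factor in braces is at most $K/\sqrt V$ in absolute value. The expectation of the right side is

$$E[G(V)\{q_0(V)-q_1(V)\}]=E[\{G(V)-G(v_0)\}\{q_0(V)-q_1(V)\}].$$

The last integrand is positive unless $V=v_0$. This proves the claim.

Now write $Y_k=V_k^{1/2}N_k$ with all variables independent. The sum is a normal scale mixture with mixing variable $S=\sum V_k$, which is finite almost surely because the sum converges. By (A.6), monotone convergence, and the claim with $V=V_k$,

$$(1-2\alpha)^2\sigma_\alpha^2\Big(\sum Y_k\Big)=\sum_kE\{V_kT(q(c/\sqrt S))\}\ge(1-2\alpha)^2\sum_k\sigma_\alpha^2(Y_k).$$

The inequality is strict if some $V_k$ is not constant. If all $Y_k$ are normal, equality follows from the additivity of variances.

For (3.3), write $S=\binom{m-1}{l-1}^{-1}\sum_{|\mathcal S|=l}\sum_{k\in\mathcal S}V_k$ and apply the claim to each inner sum. The last assertion is the case $l=m-1$, together with $\sigma_\alpha^2(aY)=a^2\sigma_\alpha^2(Y)$. ∎

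**Proof of Theorem 3.3.** Since $\int\nu_Wd\mu\le(\max\nu_W)Q$, we have $R(W)\le\max\nu_W$. The design $x_t=1$ gives the ratio $\nu_W(0)$. For $0<\omega\le\pi$, the design $x_t=(1,\cos t\omega)'$ has a diagonal $\mu$ whose second entry is concentrated at $\pm\omega$, so its slope gives the ratio $\nu_W(\omega)$. Hence $R(W)=\max\nu_W$.

By (3.1), Theorem 3.2 applied to the nonzero terms of (2.1), and Lemma 2.2(i),

$$\max\nu_W\ge\frac1{2\pi}\int_{-\pi}^{\pi}\nu_W(\omega)\,d\omega=\sigma_\alpha^2(u_0)\ge\sum_ka_k^2\,\sigma_\alpha^2(e)=\sigma_\alpha^2(e).$$

The second inequality is strict when $e$ is not normal and at least two $a_k$ are nonzero. For C–O type, $\nu_W\equiv\sigma_\alpha^2(e)$. ∎

The last two proofs use a covariance bound. Let $U_t=\sum_ja_{t-j}\xi_j$, where the $\xi_j$ are i.i.d. with finite variance, and let $g$ be 1-Lipschitz. Then

$$|\operatorname{Cov}\{g(U_0),g(U_h)\}|\le\operatorname{Var}(\xi_0)\sum_k|a_ka_{k+h}|.\tag{A.8}$$

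To see this, expand $g(U_t)$ in martingale differences along $(\xi_j)$. Given the past, the $j$th difference is a centered $|a_{t-j}|$-Lipschitz function of $\xi_j$, so its variance is at most $a_{t-j}^2\operatorname{Var}(\xi_0)$. Orthogonality and the Cauchy–Schwarz inequality give (A.8).

**Proof of Theorem 3.4.** (i) Here $2\alpha=P(|e|>c)\le\gamma+q(c)$. So $c$ is bounded in $\tau$, and $\nu_W\le c^2/(1-2\alpha)^2$.

(ii) By scale equivariance, $\tau^{-2}\nu_W$ is the function (3.1) for the innovations $\{B_j+(1-B_j)/\tau\}N_j$, where the $B_j$ are Bernoulli$(\gamma)$ and all variables are independent. These innovations converge in $L^2$ to $\xi_j=B_jN_j$.

Let $U_t=\sum_ja_{t-j}\xi_j$. Infinitely many $a_k$ are nonzero, so $\sum a_k^2B_{-k}>0$ almost surely, and $U_0$ is a normal scale mixture. Its $(1-\alpha)$-quantile $c_0$ is therefore positive and unique, and it is the limit of the rescaled quantiles. Each rescaled $\Gamma_h$ converges, and (A.8) supplies a summable bound. Hence $\tau^{-2}\nu_W$ converges uniformly to the function $\nu^0$ defined by (3.1) for $(U_t)$.

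It remains to show that $\nu^0(\omega)>0$ for each $\omega$. Put

$$g_k(x)=E\psi_{c_0}(a_kx+U_k-a_k\xi_0),\qquad g(x)=\sum_k\mathrm e^{ik\omega}g_k(x).$$

Then $|g_k(x)|\le|a_kx|$ and $E\{\psi_{c_0}(U_t)\mid\xi_j\}=g_{t-j}(\xi_j)$. Centered functions of different $\xi_j$ are orthogonal, so

$$E\Big|\sum_{t=1}^n\mathrm e^{it\omega}\psi_{c_0}(U_t)\Big|^2\ge\sum_{j=1}^nE\Big|\sum_{k=1-j}^{n-j}\mathrm e^{ik\omega}g_k(\xi_0)\Big|^2.$$

Dividing by $n$ and letting $n\to\infty$ gives $(1-2\alpha)^2\nu^0(\omega)\ge E|g(\xi_0)|^2$.

The variable $U_k-a_k\xi_0$ has a continuous distribution, so

$$g_k'(x)=a_kP(|a_kx+U_k-a_k\xi_0|<c_0).$$

Thus $g$ is continuously differentiable and $Eg'(\xi_0)=(1-2\alpha)A(\omega)\ne0$. In particular, $g$ is not identically zero. Since $\xi_0$ has full support, $E|g(\xi_0)|^2>0$. ∎

**Proof of Theorem 3.5.** Define $\zeta$ by $q(\zeta)=2\alpha$, and fix $s>0$. Take the contaminated normal innovations $e_j=N_j+B_jY_j$, where the $B_j$ are Bernoulli$(\gamma)$, the $Y_j$ are copies of $Y\sim N(0,s^2\zeta^2)$, and all variables are independent. Then

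$$u_t=N_t^*+D_t,\qquad D_t=\sum_ka_kB_{t-k}Y_{t-k}.$$

Because $|A|\equiv1$, the $N_t^*$ are i.i.d. standard normal. They are independent of $(D_t)$.

*Step 1: small $\gamma$.* Suppose that functions $f_\gamma$ on $\mathbb R^2$ vanish at the origin, have a common Lipschitz constant, and converge pointwise to $f_0$ as $\gamma\to0$. Then

$$\gamma^{-1}Ef_\gamma(D_0,D_h)\to\sum_kEf_0(a_kY,a_{k+h}Y).\tag{A.9}$$

Indeed, dropping the terms $B_{-k}Y_{-k}$ with $|k|>m$ changes the left side by at most $K\sum_{|k|>m}(|a_k|+|a_{k+h}|)$. Among the remaining terms, the event that two or more of the $B_{-k}$ equal 1 contributes $O(\gamma)$ to the left side. Let $\gamma\to0$ and then $m\to\infty$.

Define

$$g_c(d)=E\psi_c(d+N),\qquad H_c(d)=E\psi_c^2(d+N)-E\psi_c^2(N),\qquad P_c(d)=P(|d+N|>c)-q(c).$$

Conditioning on $(D_t)$ gives

$$2\alpha=q(c)+EP_c(D_0),\qquad \Gamma_0=T(q(c))+EH_c(D_0),\qquad \Gamma_h=Eg_c(D_0)g_c(D_h)\quad(h\ne0).$$

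As $\gamma\to0$ we have $c\to\zeta$, and (A.9) applies to each expectation. By (A.8), $\gamma^{-1}|\Gamma_h|\le s^2\zeta^2\sum_k|a_ka_{k+h}|$ for $h\ne0$, so the limits may be summed over $h$. This yields

$$(1-2\alpha)^2\nu_W(0)=T(2\alpha)+\gamma\Lambda(a)+o(\gamma),\tag{A.10}$$

where

$$\Lambda(a)=E\Big\{\sum_kg_\zeta(a_kY)\Big\}^2+\sum_kE\,\Psi(a_kY),\qquad \Psi=H_\zeta-g_\zeta^2-T'(2\alpha)P_\zeta.$$

*Step 2: small $\alpha$.* The derivative of $H_\zeta-g_\zeta^2$ is $2\operatorname{Cov}\{\psi_\zeta(d+N),I(|d+N|<\zeta)\}$, which is at most 1 in absolute value. Also $|T'|<2$, $|P_\zeta'|<1/2$ and $\Psi(0)=0$. Hence $|\Psi(d)|\le2|d|$, and the second term of $\Lambda(a)$ is $O(\zeta)$.

As $\alpha\to0$ we have $\zeta\to\infty$ and $g_\zeta(\zeta x)/\zeta\to\psi_1(x)$, with $|g_\zeta(\zeta x)/\zeta|\le|x|$. Dominated convergence gives

$$\zeta^{-2}\Lambda(a)\to\Lambda_\infty(a,s):=E\Big\{\sum_k\psi_1(sa_kN)\Big\}^2.\tag{A.11}$$

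For the C–O matrix this limit is $E\psi_1^2(sN)$.

*Step 3: the filter.* Take the coefficients of the symmetric root with parameter $-r$, for small $r>0$:

$$A(\omega)=(1+r\mathrm e^{-i\omega})^{1/2}(1+r\mathrm e^{i\omega})^{-1/2}.$$

Multiplying the two binomial series shows that $|a_k|\le r^{|k|}/(1-r^2)$ and that, entrywise as $r\to0$,

$$(a_{-3},\dots,a_3)\sim\Big(\frac{r^3}{16},\,-\frac{r^2}8,\,\frac r2,\,1,\,-\frac r2,\,\frac{3r^2}8,\,-\frac{5r^3}{16}\Big).$$

Choose $s=16/r^3$. Then

$$\sum_k\psi_1(sa_kx)\to\operatorname{sgn}x+\psi_1(x)-\psi_1(5x),$$

and the sum is bounded in absolute value by $7+K|x|$. The limit has absolute value at most 1, and less than 1 for $0<|x|<1$. So $\Lambda_\infty(a,s)$ tends to a number below 1, whereas $E\psi_1^2(sN)\to1$.

Fix any $r$ small enough that $\Lambda_\infty(a,s)<E\psi_1^2(sN)$. By (A.11), $\Lambda(a)$ is smaller than its C–O value for all sufficiently small $\alpha$. For each such $\alpha$, (A.10) gives $\nu_W(0)<\sigma_\alpha^2(e)$ once $\gamma$ is small enough. This proves the assertion about the symmetric root.

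Finally, $\nu_W$ depends on $W$ and $\rho$ only through $(a_k)$. By Lemma 2.2(ii), the sequence just chosen is available for every $\rho$, which proves the first assertion. ∎
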